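# Permutation Complexity without Training: A Rank Formula for Nonlinear Models

Claude

*Autonomous unpublished manuscript*

## Abstract

The permutation complexity of a model measures how well it fits shuffled labels, and computing it appears to require global risk minimization. We show that no optimization is needed for classifiers that compare two scores which are rational in the parameters. Shuffle the data, evaluate the gradients at one random parameter, and add up $k^{-1/2}$ over the positions $k$ at which their rank grows. This sum determines the permutation and Rademacher complexities on every data set, and the minimax excess error for every input distribution, up to a factor $O(\sqrt{\log \text{degree}})$. The key step is a bound on sign patterns in which the Jacobian rank replaces the number of parameters. It also yields out-sample bounds for regression and for analytic models.

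## 1 Introduction

Let $D=\{(x_i,y_i)\}_{i=1}^n$ be an iid sample with labels $y_i=\pm1$ and average label $\bar y$. Write $e_{\rm in}$ and $e_{\rm out}$ for the in-sample and out-sample errors. Magdon-Ismail (2010) bounded $e_{\rm out}-e_{\rm in}$, uniformly over a hypothesis set $\mathcal H$, by the best correlation that $\mathcal H$ achieves with randomly permuted labels. We study the centered form of this permutation complexity, which differs from the original by at most $|\bar y|$, together with the Rademacher complexity:

$$
\bar{\mathcal P}_{\mathcal H}=\mathbb E_\pi\sup_{h\in\mathcal H}\frac1n\sum_{i=1}^n(y_{\pi_i}-\bar y)h(x_i),\qquad
\mathcal R_{\mathcal H}=\mathbb E_\epsilon\sup_{h\in\mathcal H}\frac1n\sum_{i=1}^n\epsilon_ih(x_i).
$$

Here $\pi$ is a uniform permutation and the $\epsilon_i$ are independent fair signs.¹

Magdon-Ismail showed that one permutation suffices to estimate the complexity, and pointed out the remaining obstacle. The supremum is an empirical risk minimization, which is hard even for linear classifiers (Daniely, 2016). A heuristic optimizer underestimates the supremum, which is the wrong direction for a bound. We remove the optimization for a large family of nonlinear models.

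A *model* is a score $f(\theta,x)=p(\theta,x)/q(\theta,x)$, with $\theta$ in a nonempty open set $\Theta\subseteq\mathbb R^W$ on which $q\ne0$. It is *rational of degree $\Delta\ge1$* if, for each $x$, both $p$ and $q$ are polynomials in $\theta$ of degree at most $\Delta$. The dependence on $x$ is arbitrary. We classify by comparing one score for each label:

$$
\mathcal H=\{x\mapsto\operatorname{sign}(f(\theta,x)-f(\theta',x)):\theta,\theta'\in\Theta\},\qquad \operatorname{sign}0=+1 .
$$

For a set $S$ of data points, let $r(S)$ be the maximum over $\theta$ of the rank of $\{\nabla_\theta f(\theta,x_i)\}_{i\in S}$. Draw $\theta_0$ from any density on $\Theta$ and put $v_i=\nabla_\theta f(\theta_0,x_i)$. A minor that is not identically zero vanishes only on a null set, so almost surely the $v_i$ attain $r(S)$ for every $S$. The *tangent class* $\mathcal L$ consists of the labelings $i\mapsto\operatorname{sign}\langle w,v_i\rangle$, where $w$ is orthogonal to no nonzero $v_i$.

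Call position $k$ a *pivot* of $\pi$ if $v_{\pi_k}$ lies outside the span of $v_{\pi_1},\dots,v_{\pi_{k-1}}$, and define

$$
Z_m=\sum_{\text{pivots }k\le m}\frac1{\sqrt k},\qquad \bar Z_m=\mathbb E_\pi Z_m .
$$

Computing $Z_n$ takes $n$ gradient evaluations and one Gaussian elimination in exact arithmetic. Throughout, $c$ and $C$ denote positive absolute constants.

**Theorem 1** *Let $f$ be rational of degree $\Delta$, and let $\kappa=\ln 2\Delta$. For every data set,*

$$
c\,\frac{\bar Z_n}{\sqrt n}\le\mathcal R_{\mathcal L}\le\mathcal R_{\mathcal H}\le C\sqrt\kappa\,\frac{\bar Z_n}{\sqrt n}.
$$

*If the rarer label occurs $m\ge1$ times, then*

$$
\frac{\sqrt m}{n}\,(c\bar Z_m-1)\le\bar{\mathcal P}_{\mathcal L}\le\bar{\mathcal P}_{\mathcal H}\le C\sqrt\kappa\,\frac{\sqrt m}{n}\,\bar Z_m .
$$

In particular, $\mathcal R_{\mathcal H}\le C\sqrt\kappa\,\mathcal R_{\mathcal L}$. On any data, the globally optimized nonlinear model fits noise little better than its linearization at one random point. The number of parameters does not appear, and the factor $\sqrt\kappa$ is necessary (Section 2.2).

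The difficulty is that gradients describe only a neighborhood of $\theta_0$, while the supremum ranges over all of $\Theta$. We bridge this gap in Theorem 4: any $s$ rational functions of degree $\Delta$ and Jacobian rank $r$ have at most $\binom{s\Delta+r}{r}^2$ strict sign patterns, in any number of variables.

A single permutation is enough for an out-sample bound, which also holds for regression and for some non-rational models. Call $f$ *analytic with bound $M$* if:

- $\Theta$ is the set of real points of an open ball in $\mathbb C^W$, in any norm, with a real center;
- for every $x$, $p$ and $q$ are holomorphic and bounded by $M$ on the concentric ball of twice the radius;
- on $\Theta$, $p$ and $q$ are real and $q\ge1$.

**Theorem 2** *Let the labels lie in any space. Measure errors with a loss $\ell(f(\theta,x),y)\in[0,1]$, where each $\ell(\cdot,y)$ has total variation at most $B$, with $B\ge1$. Suppose that either*

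*(a) $f$ is rational of degree $\Delta$, and $\kappa=\ln2\Delta$; or*

*(b) $f$ is analytic with bound $M$, each $\ell(\cdot,y)$ is $(1/\gamma)$-Lipschitz with $0<\gamma\le1$, and $\kappa=\ln\ln(16M/\gamma)$.*

*Then, with probability at least $1-\delta$ over $D$, $\theta_0$ and one permutation, every $\theta\in\Theta$ satisfies*

$$
e_{\rm out}(\theta)\le e_{\rm in}(\theta)+CB\sqrt{\frac\kappa n}\left(Z_n+\sqrt{\ln\frac2\delta}\right).
$$

Any $[0,1]$-valued loss that decreases and then increases has $B\le2$. The 0-1 loss of $\mathcal H$ is covered by applying (a) to $f(\theta,x)-f(\theta',x)$, which at most doubles the degree and all ranks. For these models, Theorem 2 gives a bound for regression with bounded loss, an extension that Magdon-Ismail (2010) asked about.

The same quantity limits every learning algorithm, including those that know the input distribution.

**Theorem 3** *Let $f$ be rational of degree $\Delta$, and fix any distribution of $x$. Let $\mathcal E_n$ be the infimum over learning algorithms $g$, of the supremum over conditional distributions of $y=\pm1$, of $\mathbb E\,e_{\rm out}(g)-\inf_{h\in\mathcal H}e_{\rm out}(h)$ for the 0-1 loss. Then*

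$$
c\,\frac{\mathbb EZ_n}{\sqrt n}\le\mathcal E_n\le C\sqrt{\ln 2\Delta}\;\frac{\mathbb EZ_n}{\sqrt n},
$$

*and empirical risk minimization attains the upper bound.*

**Examples.** Since $Z_n\le2\sqrt W$, our bounds recover parameter counting. They improve on it when parameters are redundant on the data or matter only for rare inputs. The following choices of $\mathcal H$ fall under all three theorems.

| Hypothesis set | $\kappa$ |
|---|---|
| Signs of matrices of rank at most $2k$, with any sampling of entries | $O(1)$ |
| Signs of order-$t$ tensors of rank at most $2k$ | $O(\ln 2t)$ |
| Likelihood comparisons of hidden Markov models, on strings of length at most $T$ | $O(\ln 2T)$ |
| Comparisons of two depth-$L$ networks with a fixed polynomial activation and any weight sharing | $O(L)$ |
| One hidden layer of $2k$ tanh units, on integer inputs of $\ell_1$ norm at most $T$ | $O(\ln 2kT)$ |

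The last row uses exponentiated weights as parameters, following Bartlett and Williamson (1996). Theorem 2(b) covers one layer of tanh, GELU or softmax attention units on bounded real inputs with bounded weights. There $\ln M$ is polynomial in the model size and in the bounds on inputs and weights.

**Open Questions.** For deep networks with transcendental activations, Theorem 2(b) applies only within a ball of holomorphy. Is there a global version? A general theorem for piecewise linear models is impossible (Section 2.2), but standard ReLU architectures might admit one.

### 1.1 Related Work

(i) *Fitting noise.* Maximum discrepancy and Rademacher penalties (Vapnik *et al.*, 1994; Koltchinskii, 2001; Bartlett *et al.*, 2002), their permutation analogues (Magdon-Ismail, 2010; Tolstikhin *et al.*, 2015), and the randomization test of Zhang *et al.* (2017) all measure capacity by training on artificial labels.

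(ii) *Counting parameters.* Warren (1968) bounded the number of sign patterns of $s\ge W$ polynomials by $(Cs\Delta/W)^W$. This gives VC dimension $O(W\ln2\Delta)$ (Goldberg and Jerrum, 1995). Barone and Basu (2012) refine such counts on a variety, but retain a factor exponential in the ambient dimension.

(iii) *Linearization.* The tangent class underlies the Fisher kernel (Jaakkola and Haussler, 1999) and the neural tangent kernel (Jacot *et al.*, 2018). Derivatives are known to give lower bounds on capacity, and local measures of it (Lee *et al.*, 1995; Grigsby and Lindsey, 2024). Subtracting two copies of a model is also standard (Chizat *et al.*, 2019). Our upper bounds give a global converse.

(iv) *Fixed distributions.* Tight sample complexities for halfspaces are known under uniform and log-concave distributions (Long, 1995; Balcan and Long, 2013). Ben-David *et al.* (2008) asked how much it helps to know the input distribution. For general classes it can help by an unbounded factor (see Golovnev *et al.*, 2019). Theorem 3 limits the gain in agnostic excess error to $O(\sqrt\kappa)$ for our models.

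Closest to Theorem 4 are two results on polynomial patterns. Basu and Parida (2024) bound sign conditions on a variety in terms of its dimension $r$ and its degree, independently of the ambient space. However, counting connected components costs a power of the degree that grows with $r$. The image of a polynomial model can have degree $\Delta^r$, so this route gives an exponent of order $r^2$, whereas Theorem 1 needs order $r$.

Rónyai *et al.* (2001) count *zero* patterns by the dimension of a space of products of the polynomials. We use the same kind of products, and make them count *sign* patterns through the sign-rank theorem of Forster (2002). We bound their dimension by counting Taylor coefficients, an idea familiar from Bombieri and Pila (1989).

## 2 Complexity Bounds from Gradient Ranks

For $G\subseteq\mathbb R^s$, write $\operatorname{Rad}(G)=\mathbb E_\epsilon\sup_{z\in G}\sum_i\epsilon_iz_i$, and let $G|_S$ be its restriction to the coordinates in $S$. We say that $G$ *$\alpha$-shatters* $S$ if there are levels $b_i$ such that, for every $\sigma\in\{\pm1\}^S$, some $z\in G$ has $\sigma_i(z_i-b_i)\ge\alpha$ on $S$. Let $\operatorname{fat}_\alpha(G)$ be the largest size of such an $S$. Besides textbook facts, we use three published results.

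**Lemma 1** *(a) (Forster, 2002) A real matrix with nonzero entries and sign pattern $A\in\{\pm1\}^{a\times b}$ has rank at least $\sqrt{ab}/\|A\|_{\rm op}$.*

*(b) (Mendelson and Vershynin, 2003) If $G\subseteq[-1,1]^s$, then*

$$
\operatorname{Rad}(G)\le C\sqrt s\int_0^1\sqrt{\operatorname{fat}_\alpha(G)\ln(2/\alpha)}\,d\alpha.
$$

*(c) (Talagrand, 2021, Section 6.4) If the points of a finite set $G\subseteq[-1,1]^s$ have pairwise Euclidean distances at least $a$, then $\operatorname{Rad}(G)\ge c\min(a\sqrt{\ln|G|},a^2)$.*

### 2.1 Counting Sign Patterns

Let the model be rational or analytic. Fix $s$ inputs, of rank $r$. Write $f_i=p_i/q_i$ for their scores as functions of $\theta$, and put $F=(f_1,\dots,f_s)$ and $Q=\prod_iq_i$.

**Lemma 2** *Fix $\theta^*\in\Theta$ and $N\ge0$. As $P$ ranges over all polynomials in $s$ variables, the order-$N$ Taylor polynomials at $\theta^*$ of the functions $Q\cdot P(F)$ span a space of dimension at most $\binom{N+r}{r}$.*

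**Proof:** First suppose that the Jacobian of $F$ has its maximal rank $r$ at $\theta^*$. It then has rank $r$ nearby. By the constant rank theorem, $F=\Psi\circ\phi$ near $\theta^*$, where $\Psi$ and $\phi$ are smooth, $\phi$ takes values in $\mathbb R^r$, and $\phi(\theta^*)=0$. Expanding $P\circ\Psi$ at $0$ gives

$$
Q\cdot P(F)=\sum_{\beta\in\mathbb N^r,\ |\beta|\le N}c_\beta\,Q\,\phi^\beta+O(\|\theta-\theta^*\|^{N+1}).
$$

The sum has $\binom{N+r}{r}$ terms, and only the coefficients $c_\beta$ depend on $P$. This proves the claim at such points.

Points of maximal rank are dense in $\Theta$. If finitely many functions have independent Taylor polynomials at one point, they do so at all nearby points. The claim therefore holds at every $\theta^*$. ∎

**Theorem 4** *Fix thresholds $t_1,\dots,t_s$.*

*(a) If $f$ is rational of degree $\Delta$, let $K$ count the $\sigma\in\{\pm1\}^s$ for which some $\theta\in\Theta$ has $\sigma_i(f_i(\theta)-t_i)>0$ for all $i$.*

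*(b) If $f$ is analytic with bound $M$, $|t_i|\le M$ and $0<\gamma\le1$, let $K$ count those for which some $\theta\in\Theta$ has $\sigma_i(f_i(\theta)-t_i)\ge\gamma$ for all $i$. Let $\Delta$ be any integer greater than $\log_2(2M^2/\gamma)$.*

*In both cases,*

$$
K\le\binom{s\Delta+r}{r}^2 .
$$

*In particular, $K=2^s$ implies $s\le4r\log_2(7\Delta)$.*

**Proof:** Choose a witness $\theta_\sigma$ for each counted pattern. For $I\subseteq\{1,\dots,s\}$, define

$$
g_I=Q\prod_{i\in I}(f_i-t_i)=\prod_{i\in I}(p_i-t_iq_i)\prod_{i\notin I}q_i .
$$

Let $\tilde g_I$ be its Taylor polynomial of order $N=s\Delta$ at $\theta^*$. We take $\theta^*$ to be any point of $\Theta$ in case (a), and the center in case (b).

We claim that $\tilde g_I$ and $g_I$ have the same nonzero sign at every witness. In case (a) they are equal, because $g_I$ is a polynomial of degree at most $N$. In case (b), the function $z\mapsto g_I(\theta^*+z(\theta_\sigma-\theta^*))$ is holomorphic and bounded by $(2M^2)^s$ for $|z|\le2$. Cauchy's estimates give

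$$
|g_I(\theta_\sigma)-\tilde g_I(\theta_\sigma)|\le2^{-N}(2M^2)^s<\gamma^s\le|g_I(\theta_\sigma)|,
$$

which proves the claim.

Consider the $K\times2^s$ matrix with entries $\tilde g_I(\theta_\sigma)/Q(\theta_\sigma)$. By Lemma 2, its rank is at most $\binom{N+r}{r}$. Its sign pattern is $A_{\sigma,I}=\prod_{i\in I}\sigma_i$. The rows of $A$ are orthogonal, since

$$
\sum_IA_{\sigma,I}A_{\sigma',I}=\prod_i(1+\sigma_i\sigma_i')=0\qquad(\sigma\ne\sigma').
$$

Thus $\|A\|_{\rm op}=2^{s/2}$, and by Lemma 1(a) the rank is at least $\sqrt K$. This proves the count.

Now let $K=2^s$. If $r=0$ then $s=0$. Otherwise put $u=s/r$. The inequality $\binom ab\le(ea/b)^b$ gives $2^{u/2}\le e\Delta(u+1)\le7\Delta\,2^{u/4}$, so $u\le4\log_2(7\Delta)$. ∎

By the implicit function theorem, $r$ inputs with independent gradients are shattered around their scores at $\theta_0$. So, on every set of inputs, the pseudo-dimension of a rational model lies between $r$ and $4r\log_2(7\Delta)$.

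**Corollary 1** *Let $u_i:\mathbb R\to[-1,1]$ be nondecreasing, and let $G=\{(u_i(f(\theta,x_i)))_{i\le n}:\theta\in\Theta\}$. In the analytic case, assume that the $u_i$ are $(1/\gamma)$-Lipschitz. With $\kappa$ as in Theorem 2, every $S$ satisfies*

$$
\operatorname{Rad}(G|_S)\le C\sqrt{\kappa\,r(S)\,|S|}.
$$

**Proof:** Suppose that $G$ $\alpha$-shatters $S'\subseteq S$, and fix the witnesses. At each $i\in S'$, every witness with $\sigma_i=+1$ has a larger score than every witness with $\sigma_i=-1$. Place $t_i$ at the midpoint of the gap.

In the rational case, Theorem 4(a) gives $|S'|\le C\kappa\,r(S)$. In the analytic case the gap is at least $2\alpha\gamma$, so Theorem 4(b) with margin $\alpha\gamma$ gives $|S'|\le C\kappa\,r(S)\ln(2/\alpha)$. Now apply Lemma 1(b). ∎

### 2.2 Bounding the Complexity from Both Sides

It helps to group the pivots by scale. Given $m$, let $J$ be the least integer with $4^J\ge m$. Let $R_j$ be the rank of the first $k_j=\min(4^j,m)$ vectors in the random order, and let $\rho_j=\mathbb ER_j$. A pivot $k\le m$ is counted in $R_j$ exactly when $4^j\ge k$, so

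$$
\tfrac12Z_m\le\sum_{j=0}^J2^{-j}R_j\le2Z_m. \tag{1}
$$

In Sections 2.2.1 and 2.2.2 we take $m=n$.

#### 2.2.1 The Upper Bound

**Lemma 3** *If $G\subseteq\mathbb R^n$ satisfies $\operatorname{Rad}(G|_S)\le A\sqrt{r(S)|S|}$ for all $S$, then $\operatorname{Rad}(G)\le4A\sqrt n\,\bar Z_n$.*

**Proof:** Given $\pi$, put $i$ in $S_j$ if $j$ is the first scale at which $v_i$ lies in the span of the first $k_j$ vectors. These sets partition the data, and $r(S_j)\le R_j$. Hence

$$
\operatorname{Rad}(G)\le A\sum_{j=0}^J\mathbb E\sqrt{R_j|S_j|}.
$$

Since $R_0\in\{0,1\}$, the term $j=0$ is at most $\sqrt n\rho_0$. By exchangeability, the probability that position $k$ is a pivot does not increase with $k$. So, for $j\ge1$,

$$
\mathbb E|S_j|\le n\Pr(k_{j-1}+1\text{ is a pivot})\le n\rho_{j-1}/4^{j-1}.
$$

By Cauchy–Schwarz, term $j$ is at most $2\sqrt n\,2^{-j}\rho_j$. Sum over $j$ and use (1). ∎

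#### 2.2.2 The Lower Bound

Write $h_w(v)=\operatorname{sign}\langle w,v\rangle$. The next lemma combines the Borsuk–Ulam theorem with a simple form of Gordon's (1988) escape argument.

**Lemma 4** *Let $t>0$, and let $\nu$ be a probability measure on a Euclidean space $E$ with $\nu(U)\le\dim(U)/t$ for every subspace $U$. There is a finite set $T$ of classifiers $h_w$, each with $\nu(w^\perp)=0$, such that $|T|\ge2$, $\ln|T|\ge t/2000$, and any two disagree on $\nu$-mass at least $1/24$.*

**Proof:** Since $\nu(\{0\})=0$, almost every $w$ satisfies $\nu(w^\perp)=0$. If there are arbitrarily large separated sets of such classifiers, we are done. Otherwise take a maximal one, $T$. For each such $w$, let $\hat h_w$ be the first member of $T$ that disagrees with $h_w$ on mass less than $1/24$. Since $h_{-w}=-h_w$ almost everywhere, $|T|\ge2$. This settles $t<2$, so assume $k=\lfloor t/2\rfloor\ge1$.

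By Fubini's theorem, a generic linear map $\Gamma:\mathbb R^{k+1}\to E$ has the following property. For almost every iid sample $z_1,\dots,z_{k+1}$ from $\nu$, if the $z_i$ are linearly independent, so are the $\Gamma^{\mathsf T}z_i$. Fix such a map.

Then $\nu((\Gamma u)^\perp)\le1/2$ for every unit vector $u$. Indeed, subspaces of dimension at most $k$ have mass at most $1/2$. If $(\Gamma u)^\perp$ had larger mass, then with positive probability the $z_i$ would be independent and all lie in it. The $\Gamma^{\mathsf T}z_i$ would then all be orthogonal to $u$, a contradiction.

Let $\zeta$ be a standard Gaussian vector in $E$. The $L_1(\nu)$ norm of $\mathbb E\,h_{\Gamma u+\tau\zeta}$ is continuous in $u$. As $\tau\downarrow0$, it increases to $1-\nu((\Gamma u)^\perp)\ge1/2$. By compactness of the sphere, some $\tau>0$ makes it exceed $1/3$ for all $u$. Define

$$
\Phi(u)=\tfrac12\,\mathbb E\big[\hat h_{\Gamma u+\tau\zeta}-\hat h_{-\Gamma u-\tau\zeta}\big].
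$$

This is a continuous odd map from the $k$-sphere into the convex hull $\mathcal C$ of $T\cup-T$. Moreover, $\|\Phi(u)\|_2\ge\|\Phi(u)\|_1\ge\frac13-\frac1{12}=\frac14$.

Let $\xi_1,\dots,\xi_k$ be independent standard Gaussian linear functionals on the span of $T$ in $L_2(\nu)$. By the Borsuk–Ulam theorem, they all vanish at some $\Phi(u)$. Hence, for every realization,

$$
\sup_{z\in\mathcal C}\sum_{j=1}^k\big(\mathbb E|\xi_j(z)|-|\xi_j(z)|\big)\ge\frac k4\sqrt{\frac2\pi}.
$$

By symmetrization and contraction, the left side has expectation at most

$$
2\sqrt k\;\mathbb E\sup_{z\in\mathcal C}\xi_1(z)\le2\sqrt{2k\ln(2|T|)}.
$$

Thus $2\ln|T|\ge\ln(2|T|)\ge k/(64\pi)$, and $k\ge t/4$ finishes the proof. ∎

A general distribution may concentrate on subspaces. We peel these off in order of density, in the spirit of the dense-subspace decompositions used with Forster transforms (Hopkins *et al.*, 2020).

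**Lemma 5** *Let $Z_n$ be the pivot sum of $n$ random vectors in $\mathbb R^W$, possibly dependent, each with law $\mu$. There is a partition of $\mathbb R^W\setminus\{0\}$ into layers $A_1,\dots,A_{J+1}$, of masses $a_j$, and a finite set $T_j$ of $\pm1$ functions on each layer of positive mass, such that:*

*(a) $\Lambda:=\sum_j2^ja_j\ge\mathbb EZ_n/6$;*

*(b) $|T_j|\ge2$, $\ln|T_j|\ge4^{j-1}a_j/2000$, and distinct members of $T_j$ disagree on mass at least $a_j/24$;*

*(c) for any choice of one function from each $T_j$, there are vectors $w^{(1)},w^{(2)},\dots$ such that, for almost every $v\ne0$, $\langle w^{(K)},v\rangle$ is eventually nonzero and has the chosen sign.*

**Proof:** Let $V_0=\{0\}$ and $V_{J+1}=\mathbb R^W$. For $1\le j\le J$, let $V_j$ minimize $\dim V+4^j\mu(V^c)$ over subspaces $V\supseteq V_{j-1}$. A minimizer exists because $\mu(V)$ is upper semicontinuous on each Grassmannian. Put $A_j=V_j\setminus V_{j-1}$.

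(a) Comparing $V_j$ with $V_{j-1}$ gives $\dim V_j-\dim V_{j-1}\le4^ja_j$ for $j\le J$. The rank of a sample is at most $\dim V_j$ plus the number of its vectors outside $V_j$. Therefore

$$
\rho_j\le\sum_{i\le j}4^ia_i+4^j\sum_{i>j}a_i .
$$

Summing gives $\sum_j2^{-j}\rho_j\le2\Lambda+\Lambda$, and (a) follows from (1).

(b) Let $E_j=V_j\cap V_{j-1}^\perp$. Let $\nu_j$ be the law of the projection of $v$ onto $E_j$, conditional on $v\in A_j$. For every subspace $U\subseteq E_j$,

$$
a_j\nu_j(U)=\mu\big((V_{j-1}+U)\setminus V_{j-1}\big)\le\dim(U)/4^{j-1}.
$$

This is trivial for $j=1$, and follows from the optimality of $V_{j-1}$ otherwise. Apply Lemma 4 with $t=4^{j-1}a_j$.

(c) Let $w_j\in E_j$ represent the chosen function, with $w_j=0$ if $a_j=0$, and put $w^{(K)}=\sum_jK^jw_j$. A vector $v\in A_j$ is orthogonal to $w_i$ for all $i>j$. So the term $K^j\langle w_j,v\rangle$, which is nonzero almost everywhere on $A_j$, eventually decides the sign. ∎

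#### 2.2.3 Proofs of Theorems 1 and 3

The following symmetrization handles unbalanced labels.

**Lemma 6** *Let the rarer label occur $m\ge1$ times, and let $S$ be a uniform $m$-subset of the data. For $G\subseteq[-1,1]^n$, put $U=\mathbb E_\pi\sup_{z\in G}\sum_i(y_{\pi_i}-\bar y)z_i$. Then $U\le4\,\mathbb E\operatorname{Rad}(G|_S)$. If $G=-G$, then also $U\ge\mathbb E\operatorname{Rad}(G|_S)-\sqrt m$.*

**Proof:** Negating the labels and $G$ if necessary, assume that the rarer label is $+1$. The centered permuted labels then have the law of $2(\mathbf 1_S-m/n)$. Draw distinct indices $i_1,\dots,i_m,i_1',\dots,i_m'$ uniformly, forming sets $S$ and $S'$. Swapping within pairs preserves their law, so

$$
Y:=\mathbb E\sup_{z\in G}\langle\mathbf 1_S-\mathbf 1_{S'},z\rangle=\mathbb E\sup_{z\in G}\sum_k\epsilon_k(z_{i_k}-z_{i_k'})\le2\,\mathbb E\operatorname{Rad}(G|_S).
$$

Since $\mathbb E[\mathbf 1_S-\mathbf 1_{S'}\mid S]=\frac n{n-m}(\mathbf 1_S-m/n)$ and $U\ge0$, Jensen's inequality gives $Y\ge U/2$. This proves the first claim.

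If $G=-G$, centering $\mathbf 1_S$ and $\mathbf 1_{S'}$ and splitting the supremum gives $Y\le U$. Averaging over the $i_k'$ inside the supremum replaces every $z_{i_k'}$ by one common number in $[-1,1]$. Hence $Y\ge\mathbb E\operatorname{Rad}(G|_S)-\mathbb E|\sum_k\epsilon_k|$, and the last expectation is at most $\sqrt m$. ∎

**Proof of Theorem 1:** If $\langle w,v_i\rangle\ne0$, then $f(\theta_0+\eta w,x_i)-f(\theta_0,x_i)$ has the same sign for small $\eta>0$. If $v_i=0$, then $f(\cdot,x_i)$ is constant and both classes give $+1$. So $\mathcal L\subseteq\mathcal H$ on the data, which proves both middle inequalities.

The model $f(\theta,x)-f(\theta',x)$ has degree at most $2\Delta$, and rank at most $2r(S)$ on each $S$. Corollary 1 with $u_i=\operatorname{sign}$, followed by Lemma 3, gives the upper bound on $\mathcal R_{\mathcal H}$.

Now apply Lemma 5 to $v_{\pi_1},\dots,v_{\pi_n}$, each of which has the empirical law. By (c), $\mathcal L$ contains the product of the $T_j$ on the points with $v_i\ne0$. Using (b), Lemma 1(c) and $2^{j-1}\le2\sqrt n$,

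$$
n\mathcal R_{\mathcal L}\ge\sum_j\operatorname{Rad}(T_j)\ge c\sum_ja_j\min(2^{j-1}\sqrt n,\;n)\ge\frac c4\sqrt n\,\Lambda .
$$

Part (a) gives the lower bound on $\mathcal R_{\mathcal L}$.

Finally, apply these two Rademacher bounds to a uniform $m$-subset. Its expected pivot sum is $\bar Z_m$, so Lemma 6 gives the bounds on $\bar{\mathcal P}$. To make $\mathcal L$ symmetric for that lemma, replace its constant coordinates by $0$. This changes none of the expectations. ∎

**Proof of Theorem 3:** By symmetrization, the expected excess error of empirical risk minimization is at most $\mathbb E\mathcal R_{\mathcal H}$. Theorem 1 gives the upper bound.

For the lower bound, use Fubini's theorem to fix a $\theta_0$ that attains all ranks on almost every sample. Apply Lemma 5 to iid copies of $v(x)=\nabla_\theta f(\theta_0,x)$. Choose a member of each $T_j$ uniformly and independently, and let $h^*$ be the combined classifier. On layer $j$, set

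$$
\mathbb E[y\mid x]=\beta_jh^*(x),\qquad\beta_j=\frac{2^{j-1}}{200\sqrt n}\le\frac1{100}.
$$

Where $v(x)=0$, let $y$ be a fair coin. Take $\theta=\theta_0+\eta w^{(K)}$ and $\theta'=\theta_0$, and let $\eta\to0$ and then $K\to\infty$. By (c), this shows $\inf_{\mathcal H}e_{\rm out}\le e_{\rm out}(h^*)$. The excess error of any $g$ is therefore at least

$$
\sum_j\beta_j\Pr\big(v(x)\in A_j,\ g(x)\ne h^*(x)\big).
$$

Fix a layer $j$ of positive mass. Guess its chosen function by taking the member of $T_j$ closest to $g$ on that layer. Let $P_j$ be the probability that this guess is right. If the labels on layer $j$ were fair coins, that probability would be $1/|T_j|$. The relative entropy of the true experiment with respect to this one is at most $na_j\beta_j^2\le\frac18\ln|T_j|$.

By data processing, the binary relative entropy satisfies $\operatorname{kl}(P_j\,\|\,1/|T_j|)\le\frac18\ln|T_j|$. Since $\operatorname{kl}(\frac34\|\frac1K)>\frac18\ln K$ for every integer $K\ge2$, we get $P_j\le3/4$. A wrong guess implies that $g$ and $h^*$ disagree on mass at least $a_j/48$ within the layer. So the average excess error is at least

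$$
\sum_j\frac{\beta_ja_j}{192}\ge\frac{c\Lambda}{\sqrt n},
$$

and Lemma 5(a) completes the proof. ∎

**Commentary.** (i) The factor $\sqrt\kappa$ in Theorem 1 is necessary. Let the score of point $i=1,\dots,n$ be $a\cos(2^{i-1}\arccos b)$, a polynomial in $(a,b)$ of degree at most $2^n$. All labelings occur, so $\mathcal R_{\mathcal H}=1$, while $Z_n\le2$.

(ii) Piecewise linearity is not enough. The continuous scores $\operatorname{sign}(\theta_i)\min_j|\theta_j|$ have Jacobian rank one almost everywhere, yet they shatter $W$ points.

(iii) The upper bounds also hold for the one-score class $\{\operatorname{sign}f(\theta,\cdot)\}$. The lower bounds need not, as $f=\langle\theta,x\rangle^2$ shows.

(iv) Magdon-Ismail (2010) conjectured a better uniform bound in terms of $\bar{\mathcal P}$. Any such bound must compensate for label imbalance. Take a linear model on Gaussian inputs in dimension $d\le n$, with minority probability $\lambda$. Theorem 1 gives $\mathbb E\bar{\mathcal P}_{\mathcal H}\le C\sqrt{\lambda d/n}$. Standard desymmetrization gives, for any labels,

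$$
\mathbb E\sup_h(e_{\rm out}-e_{\rm in})\ge\tfrac14\big(\mathbb E\mathcal R_{\mathcal H}-n^{-1/2}\big)\ge(c\sqrt d-1)/\sqrt n .
$$

So no absolute multiple of $\bar{\mathcal P}+\sqrt{\ln(2/\delta)/n}$ is a valid uniform bound.

### 2.3 One Permutation Is Enough

Markov's inequality shows that $Z_m$ is rarely much larger than $\bar Z_m$. An out-sample bound needs the other direction.

**Lemma 7** *For every data set and every $1\le m\le n$, with probability at least $1-\delta$ over $\pi$,*

$$
\bar Z_m\le32\Big(Z_m+\sqrt{\ln(2/\delta)}\Big).
$$

**Proof:** Let $\mu$ be the empirical law of the $v_i$. Every subspace $V$ satisfies $\rho_j\le\dim V+k_j\mu(V^c)$. Reveal the permutation in order, and let $V$ be the current span. All vectors outside $V$ are still unused. So, while $\dim V\le\rho_j/2$, the next position is a pivot with conditional probability at least $\rho_j/(2k_j)$. Comparison with a binomial variable and Chernoff's bound give

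$$
\Pr(R_j<\rho_j/4)\le e^{-\rho_j/16}.
$$

Put $t=16\ln(2/\delta)$, give scale $j$ the weight $2^{-j}\rho_j$, and let $\Sigma$ be the total weight. The scales with $\rho_j\le t$ have weight at most $\sum_j2^{-j}\min(4^j,t)\le4\sqrt t$.

Each remaining scale has $R_j<\rho_j/4$ with probability at most $\delta/2$. By Markov's inequality, with probability at least $1-\delta$, the scales where this happens carry at most half of the remaining weight. In that case $\sum_j2^{-j}R_j\ge(\Sigma-4\sqrt t)/8$. Using (1) twice,

$$
\bar Z_m\le2\Sigma\le32Z_m+8\sqrt t. \qquad∎
$$

**Proof of Theorem 2:** Let $G$ be the set of loss vectors $(\ell(f(\theta,x_i),y_i))_{i\le n}$. The standard Rademacher bound (Mohri *et al.*, 2018, Theorem 3.3) states that, with probability at least $1-\delta/2$, every $\theta$ satisfies

$$
e_{\rm out}(\theta)\le e_{\rm in}(\theta)+\frac2n\operatorname{Rad}(G)+3\sqrt{\frac{\ln(4/\delta)}{2n}} .
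$$

By the Jordan decomposition, $\ell(\cdot,y_i)$ is a constant plus $B(u_i-u_i')$, where $u_i$ and $u_i'$ are nondecreasing with values in $[0,1]$. In case (b), both are $(1/\gamma)$-Lipschitz. Corollary 1 and Lemma 3, applied to each part, give

$$
\operatorname{Rad}(G)\le CB\sqrt{\kappa n}\,\bar Z_n .
$$

Lemma 7, with $\delta/2$, replaces $\bar Z_n$ by the pivot sum of the one permutation that was drawn. ∎

## Footnotes

¹ As usual, we assume that the scores, losses and suprema that occur are measurable.
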